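# Metrizability of GAN without Separability: Necessary and Sufficient Conditions for a Normalized Linear Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative adversarial network (GAN) trains its generator with gradients from a discriminator that is never fully optimized. Takida et al. (2024) proposed three conditions under which a discriminator with a unit-norm last layer should nevertheless measure a distance: *direction optimality*, *separability*, and *injectivity*. We show by example that these conditions do not suffice, and we replace them with necessary and sufficient ones. Our theorem covers a class of losses containing the saturating and non-saturating losses, and every Lipschitz feature map whose width exceeds the data dimension by at least two. This width is optimal. Separability is removed. The direction may be optimized over an arbitrarily small cap, or drawn at random, provided that the sign of the loss is chosen correctly. What remains is a nonpolynomial loss, injectivity, and an explicit condition on antipodal features. The generator then follows the gradient of a single distance defined on all probability measures. The proof uses an elliptic equation that results from normalizing the last layer.

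## 1 Introduction

GANs (Goodfellow et al., 2014) fit a generator measure $\mu_\theta$ to a target $\mu_0$ with the help of a discriminator $f$. The classical justification takes $f$ to be optimal among all functions. Takida et al. (2024) asked what can be said without this assumption. They wrote $f=\langle\omega,h\rangle$, with features $h$ and a unit direction $\omega$, and called $f$ *metrizable* if minimizing the generator loss minimizes some distance to $\mu_0$. Their Theorem 5.3 states that direction optimality, separability, and injectivity imply metrizability. It is the basis of the Slicing Adversarial Network (SAN) and of later models (Shibuya et al., 2023; Takida et al., 2025).

Separability requires the real scores to dominate the generated scores stochastically. It depends on the unknown target and on the current generator, and its theoretical study was left open. We seek a guarantee that depends on neither measure.

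**Definition 1.1 (Uniform metrizability).** A rule that selects a discriminator for each pair $(\mu_0,\mu_\theta)$ is *uniformly metrizable* if there is one distance $\mathcal D$ on all probability measures such that, for every target and generator, the selected discriminator has objective value $\mathcal D(\mu_0,\mu_\theta)$ and gives the generator the gradient $\nabla_\theta\mathcal D(\mu_0,\mu_\theta)$ wherever both gradients exist. For a random rule, the objective and the generator loss are averaged.

**Question 1.2.** For which losses and features is a normalized linear layer uniformly metrizable?

In Sec. 3, we give a counterexample to the original theorem and formulate the question precisely. Sec. 4 develops a uniqueness result, from which we obtain the answer, Theorem 5.1, in Sec. 5. Table 1 compares the two theorems. Sec. 6 gives versions for the hinge loss and for arbitrary increasing losses, and Sec. 7 examines sharpness.

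**Table 1.** Comparison for the saturating and non-saturating losses. Here $D_x$ is the data dimension and $D$ is the feature width.

| | Takida et al., Theorem 5.3 | Theorem 5.1 |
|---|---|---|
| Separability | assumed | not needed |
| Direction | optimal for reweighted means | optimal on any cap, or random; with a sign |
| Features | injective | injective, Lipschitz, $D\ge D_x+2$, antipodal pairs linearly independent |
| Conditions depend on $\mu_0,\mu_\theta$ | yes | no |
| Conclusion | fails in general (Proposition 3.1) | one distance for all pairs |
| Converse | none | injectivity and independence are necessary; the width is sharp |

## 2 Preliminaries

### 2.1 Notations

The sample space $X\subset\mathbb R^{D_x}$ is a bounded infinite Borel set, and $\mathcal P(X)$ is the set of its Borel probability measures. Feature maps $h:X\to\mathbb R^D$, with $D\ge2$, are bounded and Borel. We write $\mathbb S=\mathbb S^{D-1}$, $d_h(\mu,\nu)=\mathbb E_\mu h-\mathbb E_\nu h$, and $\sharp$ for pushforward. The even and odd parts of a function $R$ are $R_{\rm e}$ and $R_{\rm o}$. A signed measure is *even* if reflection through the origin preserves it, and *odd* if reflection reverses its sign. Lastly, $\varsigma(t)=1/(1+e^{-t})$.

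### 2.2 Problem Formulation in SANs

For a real function $R\in C^1(\mathbb R)$, the generator minimizes
$$\mathcal J(\theta;f)=-\mathbb E_{\mu_\theta}[R\circ f].$$
We use the sign convention of the gradient formula in Takida et al. (2024). The hinge and Wasserstein losses have $R(t)=t$. The non-saturating and saturating losses have $R=\log\varsigma$ and $R=-\log(1-\varsigma)$. We call these two the *logistic losses*. They are given by $R(t)=t/2\mp\log(2\cosh(t/2))$.

Suppose $R'>0$, and let $\tilde\mu$ be the probability measure proportional to $(R'\circ f)\,\mu$. The three original conditions on $f=\langle\omega,h\rangle$ are as follows.

- *Direction optimality:* $\omega$ maximizes $\langle\cdot,d_h(\tilde\mu_0,\tilde\mu_\theta)\rangle$ on $\mathbb S$.
- *Separability:* $f_\sharp\tilde\mu_0$ stochastically dominates $f_\sharp\tilde\mu_\theta$.
- *Injectivity:* $h$ is injective.

The SAN algorithm (Takida et al., 2024, Algorithm 1) trains $\omega$ by ascending
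$$\mathcal L_{\mu_0,\mu_\theta}(\omega)=\mathbb E_{\mu_0}R(\langle\omega,h\rangle)-\mathbb E_{\mu_\theta}R(\langle\omega,h\rangle).\tag{1}$$
This objective was introduced there as a surrogate for direction optimality. We analyze it directly.

## 3 Formulation of Question 1.2

### 3.1 The Original Conditions Do Not Suffice

**Proposition 3.1.** *Let $R'>0$, $X=[-2,2]^2$, $h(x)=(x_1,x_2,1,0)$, and $f=\langle e_1,h\rangle$. For $\theta=(a,b)\in\Theta=[-1,0]\times[\frac12,1]$, let $\mu_\theta$ be uniform on $[a-1,a+1]\times[-b,b]$, and let the target be $\mu_0=\mu_{(0,1)}$. The three original conditions hold whenever $a<0$. Nevertheless, for every distance $\mathcal D$:*

1. *$\mathcal J(\cdot\,;f)$ has a minimizer that does not minimize $\mathcal D(\mu_0,\mu_\theta)$.*
2. *If $\mathcal D(\mu_0,\mu_\theta)$ is continuous on $\Theta$ and differentiable in its interior, its gradient cannot be a scalar multiple of $\nabla_\theta\mathcal J$ throughout the interior.*

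The same holds for $-\mathcal J$. All proofs are in Appx. A.

The gap in the original argument is in its Lemma 4.3. Separability makes $\|d_h\|$ equal to the Wasserstein distance along the mean-difference direction, but that direction need not maximize the sliced distance. In the example with $R(t)=t$, we have $\|d_h\|=|a|$, whereas the slice along $e_2$ has distance $(1-b)/2$. A valid theorem must therefore change the hypotheses.

### 3.2 Selection Rules

We select a direction $\omega$ and a sign $s\in\{\pm1\}$. The objective value is $s\mathcal L_{\mu_0,\mu_\theta}(\omega)$, and the generator loss is $s\mathcal J(\theta;\langle\omega,h\rangle)$. Taking $s=-1$ amounts to using the direction $-\omega$ and the loss $-R(-t)$. For logistic losses, the sign thus switches between the saturating and non-saturating forms.

**Definition 3.2.** The *optimal rule* fixes a compact set $\Omega\subseteq\mathbb S$ of positive surface measure and maximizes $s\mathcal L(\omega)$ over $\Omega\times\{\pm1\}$. The *random rule* draws $\omega$ from a fixed law $\pi$ with a density on $\mathbb S$ and maximizes over $s$ alone. Their respective values are
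$$\mathcal D_h(\mu,\nu)=\max_{\omega\in\Omega}|\mathcal L_{\mu,\nu}(\omega)|\qquad\text{and}\qquad\mathcal D_h(\mu,\nu)=\int|\mathcal L_{\mu,\nu}|\,d\pi .$$

**Proposition 3.3.** *Either rule is uniformly metrizable if and only if $\mathcal D_h(\mu,\nu)=0$ implies $\mu=\nu$.*

For a compactly supported finite signed measure $\tau$ on $\mathbb R^D$, put
$$\Phi_\tau(w)=\int R(\langle w,y\rangle)\,d\tau(y),\qquad w\in\mathbb R^D.$$
Then $\mathcal L_{\mu,\nu}=\Phi_\tau|_{\mathbb S}$ for $\tau=h_\sharp(\mu-\nu)$. Question 1.2 therefore takes the following form.

**Question 3.4.** When does $\Phi_\tau|_{\mathbb S}=0$ force $\tau=0$?

Each slice is tested against just one function $R$, with no free scale or bias. The usual reduction to the Cramér–Wold theorem is consequently unavailable.

## 4 Conditions for Metrizability: Analysis by an Elliptic Equation

### 4.1 Strategy for Answering Question 3.4

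We represent $R$ as a superposition of dilations of an elementary profile $\psi$. Because $|\omega|=1$, all the functions $\psi(\langle\omega,\cdot\rangle)$ solve one elliptic equation $Pu=0$. In Sec. 4.2, vanishing on $\mathbb S$ produces a potential supported on the cone over the features. In Sec. 4.3, we show that this potential is too regular to live on a null cone, except at its vertex.

**Definition 4.1 (Admissible).** A loss $R$ is *admissible* if
$$R(t)=\rho\big(\lambda\mapsto\psi(\lambda t)\big)\tag{2}$$
for a compactly supported complex distribution $\rho$ on $\mathbb R$ and one of the profiles $\psi(t)=(1-it)^{-1}$, $e^t$, or $e^{it}$.

Admissible losses are real analytic, and they need not be monotone.

**Lemma 4.2.** *A loss $R$ is admissible in each of the following cases.*

1. *For some $a,C,N>0$, it extends holomorphically to $\mathbb C\setminus\{iv:v\in\mathbb R,\ |v|\ge a\}$, with $|R(z)|\le C\big((1+|z|^2)/|\operatorname{Re}z|\big)^N$ off the imaginary axis.*
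2. *It is a finite sum $\sum_jp_j(t)e^{c_jt}$ with polynomials $p_j$ and real $c_j$.*

*In particular, both logistic losses, $\varsigma$, $\tanh$, $t\varsigma(t)$, exponentials, and polynomials are admissible.*

### 4.2 Normalization Yields a Potential

Each profile has $\psi^{(k)}(0)\neq0$ for all $k$ and satisfies
$$(1+\alpha t^2)\psi''+\beta t\psi'+\gamma\psi=0,$$
where $(\alpha,\beta,\gamma)$ is $(1,4,2)$, $(0,0,-1)$, or $(0,0,1)$, respectively. Define
$$P=\Delta+\alpha\sum_{j,k}y_jy_k\partial_j\partial_k+\beta\,y\cdot\nabla+\gamma .$$
This operator is elliptic on $\mathbb R^D$, and $P\psi(\langle\omega,\cdot\rangle)=0$ for $\omega\in\mathbb S$.

Let $R$ be admissible, with $\operatorname{supp}\rho\subset[-B,B]$, and let $\tau$ be supported in a nonempty compact set $K$. Define
$$T(u)=\int\rho\big(\lambda\mapsto u(\lambda y)\big)\,d\tau(y),\qquad u\in C^\infty(\mathbb R^D).$$
This distribution is supported in the compact set $\Gamma=\{\lambda y:|\lambda|\le B,\ y\in K\}$. By (2),
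$$\Phi_\tau(w)=T\big(\psi(\langle w,\cdot\rangle)\big)\quad\text{for all }w\in\mathbb R^D.\tag{3}$$

**Lemma 4.3.** *If $\Phi_\tau|_{\mathbb S}=0$, there is a distribution $G$ supported in $\Gamma$ such that $T(u)=G(Pu)$ for all smooth $u$.*

### 4.3 Thinness for Uniqueness

**Definition 4.4 (Thin).** A compact set $K\subset\mathbb R^D$ is *thin* if $\mathbb RK=\{\lambda y:\lambda\in\mathbb R,\ y\in K\}$ is Lebesgue null. A feature map $h$ is *thin* if $\overline{h(X)}$ is thin.

Finite sets are thin. **Every Lipschitz $h$ with $D\ge D_x+2$ is thin**, because its cone is a locally Lipschitz image of $\mathbb R\times\overline X$. The same argument applies whenever $\overline X$ has Hausdorff dimension less than $D-1$.

**Lemma 4.5.** *If $K$ is thin and $\Phi_\tau|_{\mathbb S}=0$, then $T$ is supported at the origin. Consequently, $\Phi_\tau$ is a polynomial on $\mathbb R^D$.*

This recovers the missing scale parameter up to a polynomial, and leads to our answer to Question 3.4.

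**Proposition 4.6.** *Let $R$ be admissible. Let $\tau$ have total mass zero and be supported in a thin compact set. Suppose $\Phi_\tau$ vanishes on a subset of $\mathbb S$ of positive measure. If $R_{\rm e}$ is not a polynomial, then $\tau$ is odd. If $R_{\rm o}$ is not a polynomial, then $\tau$ is even.*

## 5 When Does the Generator Minimize a Distance?

We can now state the main result. Write $\mathcal A_h=h(X)\cap(-h(X))$.

**Theorem 5.1 (Uniform metrizability).** *Let $R$ be admissible and let $h$ be thin, for example Lipschitz with $D\ge D_x+2$. Each rule in Definition 3.2 is uniformly metrizable if and only if the following conditions hold.*

- ***(Nonpolynomiality)*** *$R$ is not a polynomial.*
- ***(Injectivity)*** *$h$ is injective.*
- ***(Antipodal independence)*** *The functions $\omega\mapsto R(\langle\omega,y\rangle)$ on $\mathbb S$, indexed by $y\in\mathcal A_h$, are affinely independent.*

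*The third condition is automatic if $\mathcal A_h\subseteq\{0\}$, or if neither $R_{\rm e}$ nor $R_{\rm o}$ is a polynomial. For a logistic loss, it says exactly that choosing one vector from each nonzero pair $\{y,-y\}\subset h(X)$ gives a linearly independent set.*

Affine independence means that no nontrivial finite linear combination whose coefficients sum to zero vanishes. Nonnegative features, and features with a nonzero constant coordinate, have $\mathcal A_h\subseteq\{0\}$. The width requirement is mild, since a continuous injective map on an open set already needs $D\ge D_x$. The feature map in Proposition 3.1 meets all the conditions for both logistic losses.

In practice, $h$ changes during training. The guarantee survives arbitrary changes within a compact family.

**Corollary 5.2 (Changing features).** *Let $X$ be compact, fix a loss and a rule, and let $\mathcal H\subset C(X,\mathbb R^D)$ be compact. Suppose the hypotheses and the three conditions of Theorem 5.1 hold for each $h\in\mathcal H$. For any sequence $h_n\in\mathcal H$, we have $\mathcal D_{h_n}(\mu_0,\nu_n)\to0$ if and only if $\nu_n\to\mu_0$ weakly.*

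Next, consider all losses with $R'>0$, with the topology of locally uniform convergence of $R$ and $R'$. For a generic such loss, injectivity is the only condition.

**Corollary 5.3 (Generic losses).** *There is a dense $G_\delta$ subset of $\{R\in C^1(\mathbb R):R'>0\}$ whose members have the following property. For every $X$ and every Lipschitz $h$ with $D\ge D_x+2$, the optimal rule with $\Omega=\mathbb S$ is uniformly metrizable if and only if $h$ is injective.*

## 6 Consequences for Slicing Adversarial Networks

SAN maximizes (1) over $\mathbb S$ with $s=1$. We call this the *unsigned rule*. The sign cannot always be omitted. Suppose $R$ is convex or concave and $h(x_0)$ is the midpoint of distinct points $h(x_1),h(x_2)$. Jensen's inequality then gives $\mathcal L\le0$ everywhere for one ordering of the measures $\delta_{x_0}$ and $\frac12(\delta_{x_1}+\delta_{x_2})$. There are, however, two ways to do without the sign.

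**Corollary 6.1.** *Let $h$ be thin and injective, with $\mathcal A_h\subseteq\{0\}$.*

1. *For every $R\in C^1$ with $R'>0$, there is an increasing $C^1$ function $\chi$, depending only on $R$, such that the unsigned rule for the discriminators $\chi(\langle\omega,h\rangle)$ is uniformly metrizable. For $R(t)=t$, one can take $\chi=\tanh$.*
2. *If $|h|$ is constant and $R$ is admissible and nonpolynomial, the unsigned rule satisfies Definition 1.1, except that $\mathcal D$ may be asymmetric.*

By Theorem 5.1, the hinge loss with fixed thin features and a purely linear head is never uniformly metrizable. Randomness in the preceding layer repairs this while keeping the original closed-form direction.

**Corollary 6.2.** *Suppose an activation $a$, in place of $R$, and a map $h$ satisfy the hypotheses and conditions of Theorem 5.1. Draw $w_1,\dots,w_m$ from a fixed law with a density on $\mathbb S$, and let $H=(a(\langle w_j,h\rangle))_{j\le m}$. For $R(t)=t$, the rule that selects $\langle\omega,H\rangle$ with $\omega=d_H(\mu_0,\mu_\theta)/\|d_H(\mu_0,\mu_\theta)\|$ is uniformly metrizable. If $d_H=0$, any fixed unit vector may be used.*

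## 7 Sharpness

The width in Theorem 5.1 cannot be reduced for any nonpolynomial admissible loss.

**Proposition 7.1.** *Let $R$ be admissible and nonpolynomial, and let $D=D_x+1\ge2$. There are a bounded open set $X$ and a smooth Lipschitz map $h$ satisfying injectivity and antipodal independence, such that $\mathcal L_{\mu,\nu}\equiv0$ for some $\mu\ne\nu$.*

Admissibility also cannot be replaced by analyticity, even at twice this width.

**Proposition 7.2.** *Let $D=2D_x+2$. There is an entire loss $R$, with $R'>0$ on $\mathbb R$ and with neither $R_{\rm e}$ nor $R_{\rm o}$ a polynomial, and there is an injective smooth Lipschitz map $h$ on a bounded open set $X$, such that $\mathcal L_{\mu,\nu}\equiv0$ for some $\mu\ne\nu$.*

## 8 Conclusion

For admissible losses and thin features, we have determined exactly when a normalized linear layer with a sign supplies the gradient of a distance. The conditions involve only the loss and the features. Separability plays no role, and the direction need not be globally optimal. The result also justifies, up to the choice of sign, the direction objective that SAN uses with logistic losses.

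## Appendix A: Proofs

We use the following classical facts. In (F1) and (F2), $Q$ is an elliptic operator on $\mathbb R^D$ with real-analytic coefficients.

- **(F1)** Distributional solutions of $Qu=0$ on an open set are real analytic (Hörmander, 1990, Theorem 8.6.1). By interior estimates, solutions that converge in $L^2_{\rm loc}$ converge in $C^\infty$.
- **(F2)** $Q$ maps $C^\infty(\mathbb R^D)$ onto itself (Malgrange, 1956, Ch. III).
- **(F3)** A function that is holomorphic on one side of a real interval and is $O(|\operatorname{Im}z|^{-N})$ there has a distributional boundary value (Hörmander, 1990, Theorem 3.1.11).
- **(F4)** A bounded holomorphic function on a right half-plane that vanishes at all large integers of one parity is zero. This follows from the Blaschke condition (Rudin, 1987, Ch. 15).
- **(F5)** An injective Borel map between Borel subsets of Euclidean spaces sends Borel sets to Borel sets (Lusin–Souslin). In particular, its pushforward is injective on measures.

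### Proof of Proposition 3.1

The weight $R'\circ f$ depends only on $x_1$. Hence both reweighted measures are products whose second marginals have mean zero. Their first marginals are $R'(t)\,dt$ conditioned on $[-1,1]$ and on $[a-1,a+1]$.

For $a<0$, the likelihood ratio of the first of these marginals to the second is successively zero, constant, and infinite. The first therefore stochastically dominates the second and has a strictly larger mean. Thus $d_h(\tilde\mu_0,\tilde\mu_\theta)$ is a positive multiple of $e_1$, and all three conditions hold.

The loss $\mathcal J$ is continuous and does not depend on $b$. It therefore has a minimizer with $b=1/2$, whereas $\mathcal D(\mu_0,\mu_\theta)$ is minimized only at $(0,1)$. This proves part 1.

If the gradients were proportional as in part 2, then $\mathcal D(\mu_0,\mu_\theta)$ would be independent of $b$ in the interior, and hence on $\Theta$ by continuity. This would give $\mathcal D(\mu_0,\mu_{(0,1/2)})=0$, a contradiction. ∎

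### Proof of Proposition 3.3

The value $\mathcal D_h$ is a seminorm of $\mu-\nu$, so it is a distance exactly when the stated implication holds.

Freeze the pair $(\omega,s)$ selected at $\theta_0$, breaking ties in the random rule by $s=1$. Put $\bar{\mathcal J}(\theta)=\mathbb E[s\mathcal J(\theta;\langle\omega,h\rangle)]$. For every $\theta$,
$$\mathcal D_h(\mu_0,\mu_\theta)\ \ge\ \mathbb E[s\mathcal L_{\mu_0,\mu_\theta}(\omega)]=\text{const}+\bar{\mathcal J}(\theta),\tag{4}$$
with equality at $\theta_0$. The difference of the two sides is minimized at $\theta_0$. Their gradients therefore agree there whenever both exist. ∎

### Proof of Lemma 4.2

In case 1, put $F(\zeta)=\zeta^{-1}R(1/(i\zeta))$. This function is holomorphic off $[-1/a,1/a]$ and is $O(1/|\zeta|)$ at infinity. For $z=1/(i\zeta)$, we have
$$\frac{1+|z|^2}{|\operatorname{Re}z|}=\frac{1+|\zeta|^2}{|\operatorname{Im}\zeta|}.$$
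Hence $F=O(|\operatorname{Im}\zeta|^{-N-1})$ on bounded sets. By (F3),
$$\rho=\frac{F(\cdot-i0)-F(\cdot+i0)}{2\pi i}$$
is a distribution, and it is supported in $[-1/a,1/a]$. For $0<\varepsilon<|\operatorname{Im}\zeta|$, Cauchy's formula in the two half-planes gives
$$F(\zeta)=\frac1{2\pi i}\int_{\mathbb R}\left[\frac{F(\lambda-i\varepsilon)}{\zeta-\lambda+i\varepsilon}-\frac{F(\lambda+i\varepsilon)}{\zeta-\lambda-i\varepsilon}\right]d\lambda .$$
Let $\varepsilon\to0$, using distributional convergence near the segment and dominated convergence away from it. We obtain $F(\zeta)=\rho((\zeta-\lambda)^{-1})$. Setting $\zeta=1/(it)$ gives (2) with $\psi(t)=(1-it)^{-1}$ for $t\ne0$, and continuity gives it at $t=0$.

In case 2, take $\psi=\exp$ and let $\rho$ be a combination of derivatives of the Dirac masses $\delta_{c_j}$.

It remains to check the examples. Write $x=\operatorname{Re}z$. The poles of $\varsigma$ are the odd multiples of $i\pi$, and
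$$|\varsigma(z)|\le(1-e^{-|x|})^{-1}\le1+1/|x|.$$
So case 1 covers $\varsigma$, $t\varsigma(t)$, and $\tanh t=2\varsigma(2t)-1$. The primitive $S(z)=\log(1+e^z)$ of $\varsigma$ extends to the simply connected slit plane. For $x<0$, its series gives $|S(z)|\le\sum_{n\ge1}e^{nx}\le1/|x|$. For $x>0$, use $S(z)=z+S(-z)$. Thus case 1 also covers the logistic losses $S(t)$ and $-S(-t)$. ∎

### Proof of Lemma 4.3

In polar coordinates $y=r\xi$,
$$P=P_r+r^{-2}\Delta_{\mathbb S},\qquad P_r=(1+\alpha r^2)\partial_r^2+\Big(\frac{D-1}r+\beta r\Big)\partial_r+\gamma.\tag{5}$$

**Step 1: $T$ annihilates every smooth solution of $Pu=0$ on $\mathbb R^D$.** Let $Y$ be a real spherical harmonic of degree $k$ and unit norm, and put $u_Y(r)=\int_{\mathbb S}u(r\xi)Y(\xi)\,d\xi$. By (5),
$$P_ru_Y=k(k+D-2)r^{-2}u_Y .$$
By (F1), $u$ is analytic. Since $Y$ is orthogonal to polynomials of degree below $k$, we have $u_Y(r)=\sum_{n\ge k}c_nr^n$ near zero. Setting $c_n=0$ for $n<k$, the equation gives
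$$(n-k)(n+k+D-2)\,c_n=-\big[\alpha(n-2)(n-3)+\beta(n-2)+\gamma\big]c_{n-2}.$$
The factor on the left is nonzero for $n>k$. Thus $c_k$ determines $u_Y$ near zero, and then on $(0,\infty)$ by uniqueness for ordinary differential equations.

Now consider the particular solution
$$v^Y(y)=\int_{\mathbb S}\psi(\langle\omega,y\rangle)Y(\omega)\,d\omega.$$
The Funk–Hecke formula gives
$$v^Y(r\xi)=\kappa\,Y(\xi)\int_{-1}^1\psi(rt)\,C_k(t)(1-t^2)^{(D-3)/2}\,dt,$$
where $\kappa\ne0$ and $C_k$ is the orthogonal polynomial of degree $k$ for this weight. The coefficient of $r^k$ in the integral is a nonzero multiple of $\psi^{(k)}(0)$, so it is nonzero. By the preceding paragraph, $u_Y(r)Y(\xi)$ is a constant multiple of $v^Y$. Moreover, (3) gives
$$T(v^Y)=\int_{\mathbb S}\Phi_\tau(\omega)Y(\omega)\,d\omega=0.$$

The partial sums of the spherical harmonic expansion of $u$ are therefore smooth solutions annihilated by $T$. They converge to $u$ in $L^2$ on every ball centered at the origin, hence in $C^\infty$ by (F1). It follows that $T(u)=0$.

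**Step 2: construction of $G$.** By (F2) and Step 1, the formula $G(Pu)=T(u)$ defines a linear functional on all of $C^\infty(\mathbb R^D)$. The open mapping theorem for Fréchet spaces shows that it is continuous. Thus $G$ is a compactly supported distribution with $P^{\mathsf t}G=T$, where $P^{\mathsf t}$ is the transpose of $P$.

**Step 3: the support.** The operator $P^{\mathsf t}$ is elliptic with polynomial coefficients, so $G$ is analytic outside $\Gamma$ by (F1). The complement of $\Gamma$ is connected. Indeed, $\Gamma$ is compact and star-shaped about the origin, so each point outside it can be joined radially to the exterior of a large ball. Since $G$ vanishes in that exterior, it vanishes everywhere outside $\Gamma$. ∎

### Proof of Lemma 4.5

The difficulty is that $T$ may have high order, so $G$ need not be a function. We use the fact that the derivatives in $T$ act only radially.

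For $\phi\in C_c^\infty(0,\infty)$ and $g\in C^\infty(\mathbb S)$, write $(\phi\otimes g)(r\xi)=\phi(r)g(\xi)$. Define distributions on $\mathbb S$ by
$$G_\phi(g)=G(\phi\otimes g),\qquad T_\phi(g)=T(\phi\otimes g).$$

**Step 1: each $T_\phi$ is a finite measure.** Extend $\phi$ by zero to $\mathbb R$. For $y\ne0$,
$$(\phi\otimes g)(\lambda y)=\phi(\lambda|y|)\,g(y/|y|)+\phi(-\lambda|y|)\,g(-y/|y|),$$
and the left side is zero for $y=0$. Differentiation in $\lambda$ does not touch $g$. Since $K$ is bounded, we obtain $|T_\phi(g)|\le C_\phi\|g\|_\infty$.

**Step 2: each $G_\phi$ belongs to $L^1(\mathbb S)$.** Apply $T=G\circ P$ to $(r^2\phi)\otimes g$. By (5),
$$T_{r^2\phi}=G_{P_r(r^2\phi)}+\Delta_{\mathbb S}G_\phi.$$
Let $J=(1-\Delta_{\mathbb S})^{-1}$, $\phi_0=\phi$, and $\phi_{j+1}=\phi_j+P_r(r^2\phi_j)$. The last identity, applied to $\phi_j$, reads $G_{\phi_j}=JG_{\phi_{j+1}}-JT_{r^2\phi_j}$. Iterating gives
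$$G_\phi=J^nG_{\phi_n}-\sum_{j=0}^{n-1}J^{j+1}T_{r^2\phi_j}.\tag{6}$$

Being compactly supported, $G$ has some finite order $N$. Every $G_{\phi_n}$ has order at most this same $N$. Choose $2n>N+(D-1)/2$. Sobolev embedding gives $G_{\phi_n}\in H^{-2n}(\mathbb S)$, so the first term of (6) is in $L^2(\mathbb S)$.

The operator $J=\int_0^\infty e^{-t}e^{t\Delta_{\mathbb S}}\,dt$ maps finite measures into $L^1(\mathbb S)$, because the heat kernel is nonnegative with integral one. By Step 1, the remaining terms of (6) are in $L^1(\mathbb S)$.

**Step 3: conclusion.** The support of $G_\phi$ lies in the compact set
$$\{y/|y|:\ y\in\Gamma,\ |y|\in\operatorname{supp}\phi\}\subset\mathbb RK\cap\mathbb S.$$
By thinness, this set has surface measure zero. An integrable function supported there is zero, so $G_\phi=0$ for every $\phi$.

The products $\phi\otimes g$ span a dense subspace of $C_c^\infty(\mathbb R^D\setminus\{0\})$. Hence $G$, and with it $T=P^{\mathsf t}G$, is supported at the origin. Thus $T$ is a finite combination of derivatives of $\delta_0$, and (3) shows that $\Phi_\tau$ is a polynomial. ∎

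### Proof of Proposition 4.6

The function $\Phi_\tau$ is real analytic and $\mathbb S$ is connected, so $\Phi_\tau|_{\mathbb S}=0$. By Lemma 4.5, $\Phi_\tau$ is a polynomial. Equation (2) gives $R^{(k)}(0)=\psi^{(k)}(0)\rho(\lambda^k)$. Fix $w\in\mathbb R^D$. Differentiating $t\mapsto\Phi_\tau(tw)$ at zero yields
$$\rho(\lambda^k)\int\langle w,y\rangle^k\,d\tau(y)=0\quad\text{for all large }k.\tag{7}$$

Fix a parity for which the corresponding part of $R$ is not a polynomial. Write $[t]^z=|t|^z$ in the even case and $[t]^z=\operatorname{sgn}(t)|t|^z$ in the odd case. Let $N$ be the order of $\rho$, and define
$$M(z)=\rho([\lambda]^z)\quad(\operatorname{Re}z>N+1),\qquad m(z)=\int[\langle w,y\rangle]^z\,d\tau(y)\quad(\operatorname{Re}z>0).$$
Both functions are holomorphic. Since the supports are compact, $|M(z)m(z)|\le C|z|^Ne^{c\operatorname{Re}z}$ for $\operatorname{Re}z>N+1$.

By (7), the bounded function $z^{-N}e^{-cz}M(z)m(z)$ vanishes at all large integers of the chosen parity. Hence $Mm\equiv0$ by (F4). The analytic function $R$ has infinitely many nonzero Taylor coefficients of that parity, so $M\not\equiv0$. Therefore $m\equiv0$ on $\operatorname{Re}z>0$.

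As $w$ was arbitrary, all moments of $\tau$ whose total degree is positive and has the chosen parity vanish. The moment of degree zero vanishes by assumption. Thus the part of $\tau$ with that parity annihilates all polynomials, and it is zero by the Stone–Weierstrass theorem. ∎

### Proof of Theorem 5.1

By Proposition 3.3, we must decide when $\mathcal D_h$ separates measures.

**Necessity.** If any condition fails, the functions $\omega\mapsto R(\langle\omega,h(x)\rangle)$, $x\in X$, are affinely dependent. This is immediate for the second and third conditions. If $R$ is a polynomial, it holds because $X$ is infinite and these functions lie in a finite-dimensional space. Normalizing the positive and negative coefficients of a dependence gives $\mu\ne\nu$ with $\mathcal L_{\mu,\nu}\equiv0$.

**Sufficiency.** Suppose $\mathcal D_h(\mu,\nu)=0$, and put $\tau=h_\sharp(\mu-\nu)$. Under either rule, $\Phi_\tau$ vanishes on a subset of $\mathbb S$ of positive measure. By (F5), it is enough to show that $\tau=0$. If neither part of $R$ is a polynomial, Proposition 4.6 makes $\tau$ both even and odd, so $\tau=0$.

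Otherwise exactly one part is a polynomial, and $\tau$ is even or odd. In both cases $|\tau|$ is even. It is concentrated on $h(X)$, which is Borel by (F5), and hence it is concentrated on $\mathcal A_h$.

We claim that $\mathcal A_h$ is finite. If $R_{\rm o}$ is a polynomial, the differences $R(\langle\cdot,y\rangle)-R(\langle\cdot,-y\rangle)$ lie in a fixed finite-dimensional space. If $R_{\rm e}$ is a polynomial, the corresponding sums do. In either case, infinitely many pairs $\{y,-y\}\subset\mathcal A_h$ would give an affine dependence, proving the claim.

Thus $\tau$ is a finite combination of Dirac masses in $\mathcal A_h$, with total mass zero and $\Phi_\tau|_{\mathbb S}=0$. Antipodal independence gives $\tau=0$.

**The final assertions.** A family with at most one member is affinely independent. In general, an affine dependence is a nonzero finitely supported measure $\tau$ of mass zero with $\Phi_\tau|_{\mathbb S}=0$. Finite sets are thin, so Proposition 4.6 applies to it. If neither part of $R$ is a polynomial, no such measure exists.

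For a logistic loss, such a measure must be odd, so it has the form $\tau=\sum_jc_j(\delta_{y_j}-\delta_{-y_j})$. For every measure of this form, $R_{\rm o}(t)=t/2$ gives $\Phi_\tau(\omega)=\langle\omega,\sum_jc_jy_j\rangle$. This vanishes on $\mathbb S$ exactly when $\sum_jc_jy_j=0$. ∎

### Proof of Corollary 5.2

The map $(h,\nu,\omega)\mapsto\mathcal L_{\mu_0,\nu}(\omega)$ is continuous on the compact space $\mathcal H\times\mathcal P(X)\times\mathbb S$. Hence $(h,\nu)\mapsto\mathcal D_h(\mu_0,\nu)$ is continuous. By Theorem 5.1, it vanishes exactly when $\nu=\mu_0$. Both implications follow by passing to convergent subsequences. ∎

### Proof of Corollary 5.3

The space $\{R'>0\}$ is a $G_\delta$ subset of the Fréchet space $C^1(\mathbb R)$, so it is a Baire space. Fix integers $D_x$, $D\ge D_x+2$, and $n\ge1$. Let $\mathcal T$ consist of the triples $(h,\mu,\nu)$ on the cube $[-n,n]^{D_x}$ such that $h$ is $n$-Lipschitz, $|h|\le n$, and the Wasserstein distance satisfies $W_1(h_\sharp\mu,h_\sharp\nu)\ge1/n$. This set is compact by the Arzelà–Ascoli and Prokhorov theorems.

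The value $\mathcal D_h(\mu,\nu)$ is jointly continuous in $(R,h,\mu,\nu)$. Hence the set $U$ of losses for which it is positive throughout $\mathcal T$ is open. By Lemma 4.2 and Proposition 4.6, $U$ contains every loss
$$c+\int_0^tq(v)^2\,dv+\varepsilon e^t,$$
where $q$ is a real polynomial and $\varepsilon>0$. These losses are dense, as one sees by approximating $\sqrt{R'}$ by polynomials on compact intervals.

Intersect the sets $U$ over all $(D_x,D,n)$ to obtain a dense $G_\delta$ set. Let $h$ be injective and Lipschitz on $X$, and let $\mu\ne\nu$. Then $h$ has a Lipschitz extension to $\mathbb R^{D_x}$, and $h_\sharp\mu\ne h_\sharp\nu$ by (F5). The triple therefore belongs to some $\mathcal T$, so $\mathcal D_h(\mu,\nu)>0$. Proposition 3.3 now gives sufficiency. Necessity follows by taking two Dirac masses with the same feature. ∎

### Proofs of Corollaries 6.1 and 6.2

For Corollary 6.1(1), choose $c>0$ with $R(0)+[-c,c]\subset R(\mathbb R)$, and put $\chi=R^{-1}(R(0)+c\tanh)$. Then $R\circ\chi=R(0)+c\tanh$, so the objective is odd in $\omega$. Its maximum over $\mathbb S$ equals the maximum of its absolute value, and Theorem 5.1 applies.

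For Corollary 6.1(2), the integral $\int_{\mathbb S}R(\langle\omega,h(x)\rangle)\,d\omega$ does not depend on $x$. Thus $\mathcal L_{\mu,\nu}$ has mean zero. Its maximum is nonnegative and vanishes only if $\mathcal L_{\mu,\nu}\equiv0$, which by Theorem 5.1 means $\mu=\nu$. The triangle inequality follows from subadditivity of the maximum, and the gradient identity follows as in (4).

In Corollary 6.2, the value is $\mathbb E\|d_H(\mu,\nu)\|$, which is a seminorm of $\mu-\nu$. Keeping only the first coordinate bounds it below by the value of the random rule for the loss $a$. It is therefore a distance by Theorem 5.1. Inequality (4) holds by Cauchy–Schwarz, with equality at $\theta_0$, and gives the gradient identity. ∎

### Proof of Proposition 7.1

Choose a random vector $\xi\in\mathbb S$ as follows, and let $\sigma_j$ be the law of $j\xi$ for $j=1,2,\dots$.

- If neither part of $R$ is a polynomial, take $\xi$ uniform on the sphere minus its equator. Then $\Phi_{\sigma_j}|_{\mathbb S}$ is constant.
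- If $R_{\rm o}$ is a polynomial, take $\xi$ uniform on $\{\xi_D>0\}$. The contribution of $R_{\rm e}$ equals its average over the whole sphere, so it is constant.
- If $R_{\rm e}$ is a polynomial, give $\xi$ density proportional to $\xi_D$ on $\{\xi_D>0\}$. The contribution of $R_{\rm o}$ is proportional to $\int_{\mathbb S}R_{\rm o}(j\langle\omega,\xi\rangle)\xi_D\,d\xi$. By the Funk–Hecke formula, this is a multiple of $\omega_D$.

In each case, the functions $\Phi_{\sigma_j}|_{\mathbb S}$ are polynomials of degree bounded independently of $j$. For large $n$, there is consequently a nonzero vector $(c_j)_{j\le n}$ with $\sum_jc_j=0$ and $\sum_jc_j\Phi_{\sigma_j}|_{\mathbb S}=0$.

The measures $\sigma_1,\dots,\sigma_n$ are carried by finitely many disjoint open hemispheres. The map $x\mapsto(2x,1-|x|^2)/(1+|x|^2)$ is a smooth Lipschitz bijection from the open unit ball of $\mathbb R^{D_x}$ onto an open hemisphere. Let $X$ be a union of balls at positive distance from one another, and let $h$ map them onto the required hemispheres in this way.

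Antipodal independence holds in the first case by Proposition 4.6 applied to finite sets. In the other cases, $\mathcal A_h$ is empty. Normalize the positive and negative parts of $\sum_jc_j\sigma_j$ and pull them back to $X$. This gives $\mu$ and $\nu$. ∎

### Proof of Proposition 7.2

Let $\xi$ be uniform on $\mathbb S^{D_x}$, and put $m_k=\mathbb E\xi_1^{2k}$. Jensen's inequality gives $m_k\ge(D_x+1)^{-k}$. Write $\cos(v-\frac12)=\sum_ka_kv^k$ and define
$$R_{\rm e}(t)=\sum_k\frac{a_k}{m_k}t^{2k},\qquad R_{\rm o}(t)=\int_0^t\big(1+R_{\rm e}'(v)^2\big)\,dv .$$
These functions are entire and nonpolynomial, and they are even and odd, respectively. Their sum satisfies $R'=1+R_{\rm e}'+(R_{\rm e}')^2>0$ on $\mathbb R$.

Let $\tau$ be the difference of the laws of $(\xi,0)$ and $(0,\xi)$ in $\mathbb R^{D_x+1}\times\mathbb R^{D_x+1}$. For $\omega=(\omega',\omega'')\in\mathbb S$,
$$\Phi_\tau(\omega)=\cos\big(|\omega'|^2-\tfrac12\big)-\cos\big(|\omega''|^2-\tfrac12\big)=0,$$
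because $|\omega'|^2+|\omega''|^2=1$. Parametrize the four open hemispheres of the two spheres by separated balls, as in the preceding proof, and pull back the two laws. ∎

## Appendix B: Related Work

### B.1 Literature on GAN

The metrizability question, the normalized layer, the objective (1), and the use of an envelope argument for the gradient come from Takida et al. (2024). Shibuya et al. (2023) adapted SAN to a monotone version of the least-squares loss. Takida et al. (2025) restated the original theorem in their study of conditional discriminators.

Liu et al. (2017) and Zhang et al. (2018) related discriminative function classes to weak convergence, and Corollary 5.2 uses a compactness argument of that kind. Zhang et al. observed that a single neuron is discriminative when its weights and bias are free, by the theorem of Leshno et al. (1993). Domingo-Enrich and Mroueh (2021) and Park et al. (2025) studied normalized ReLU-type neurons with a bias. Theorem 5.1 needs neither a bias nor homogeneity of $R$. The random rule and Corollary 6.2 borrow the idea of random features (Rahimi and Recht, 2007).

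### B.2 Literature on Slicing and Uniqueness

Sharp comparisons between max-sliced and ordinary Wasserstein distances are now known (Bobkov and Götze, 2024; Niles-Weed and Shkrob, 2026; Zighem, 2026). Those distances use the whole law of each slice, whereas (1) uses one number per slice.

Stinchcombe and White (1990) studied approximation with constrained weight–bias vectors. Sun and Cheney (1997) treated bias-free ridge functions when the inputs also lie on a sphere. Our features may have varying norm and need not lie in a hyperplane.

The potential argument in Lemma 4.3 follows the duality method for Runge-type approximation (Malgrange, 1956; Browder, 1962). The idea that an integrable potential supported on a null set must vanish underlies the standard proof of the theorem of Hartogs and Rosenthal (1931). For a single exponential, Proposition 4.6 is essentially a consequence of these classical methods. Rigat and Wielonsky (2023) use the Helmholtz equation for a related uniqueness problem for Fourier transforms on a sphere. Our use of (F4) follows the usual proof of Müntz's theorem. The new ingredients are the reduction of logistic and other admissible losses to one elliptic operator, and the angular regularity argument of Lemma 4.5.

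### B.3 Limitations

The results concern population objectives. They give neither a rate relating $\mathcal D_h$ to a Wasserstein distance nor convergence of the training dynamics. For a specified loss outside the admissible class, the only guarantee proved here is Corollary 6.1(1), which adds an output activation. A classification of all losses remains open.
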